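# Limits of nonparametric tests for change in distribution with incomplete panel data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hypothesis that $d$ samples are linked by time-invariant increasing transformations, when each sample is observed at only some periods. The densities live on a compact interval and are bounded above and away from zero. We show that a test of exactly constant level cannot detect any alternative satisfying all the two-sample restrictions. As a result, consistent unbiased tests exist if and only if a group attached to the design has no nontrivial left-orderable quotient.

We then replicate the design $n\ge2$ times, with $N$ observations per cell, uniformly bounded density ratios, and new unknown distributions and transformations in each replicate. For a stochastic increase in a cell lying on a cycle of the design, the minimax detection rate is $(nN)^{-1/2}$ if the cell belongs to a fully observed $2\times2$ subtable. Otherwise it is $(N\log n)^{-1/2}+N^{-1}$.

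**Keywords:** nonparametric test; panel data; minimax lower bound; path signature; left-orderable group.

## 1 Introduction

Follow-up studies often compare groups whose measurements differ by an unknown monotone transformation. Boutahar, Ghattas and Pommeret [5] proposed a CUSUM test of the hypothesis that the transformation between two panels is constant in time. With $n$ periods and $N$ subjects, their statistic works at the scale $(nN)^{-1/2}$, and they assume $n=o(N)$. They suggest extending the comparison to $d>2$ samples. We determine how far this extension can go when the samples are not all observed at the same periods.

A *design* is a set $E$ of cells $(k,t)$, where $k\le d$ is a sample and $t\le m$ is a period. We regard it as a bipartite graph and put $S_k=\{t:(k,t)\in E\}$. Cell $(k,t)$ has distribution function $F_{k,t}$. The null hypothesis is
$$H_0:\quad F_{k,t}\circ h_k=G_t\quad\text{for all }(k,t)\in E,$$
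for some increasing homeomorphisms $h_k$ and distribution functions $G_t$. It implies the hypothesis of [5] for every pair of samples:
$$H_{\rm pair}:\quad F_{k,t}^{-1}\circ F_{l,t}\ \text{ does not depend on } t\in S_k\cap S_l .$$

The converse can fail. In the *triangle design* $S_1=\{1,2\}$, $S_2=\{2,3\}$, $S_3=\{3,1\}$, the hypothesis $H_{\rm pair}$ is vacuous, while $H_0$ requires three transformations to compose to the identity. We prove that restrictions beyond $H_{\rm pair}$ cannot be tested at an exactly constant level, and we classify the designs that have none. For replicated designs with bounded density ratios, we show that the shape of the design decides whether the scale $(nN)^{-1/2}$ can be reached.

The model $H_0$ is also the changes-in-changes model of Athey and Imbens [2], who give asymptotic inference for a fixed number of groups and periods. Longer chains of quantile transformations are estimated in [1], and additive chains in incomplete panels in [3]. Pairwise and global consistency have been compared for marginal distributions [4, 14] and for additive rankings [10]. Describing such consistency through representations of a fundamental group is familiar in synchronization [9].

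Our logarithmic rate uses the approach of [11], which combines unbiased estimation of an approximating functional with nearly indistinguishable priors. A related division into sampling regimes arises in the estimation of average quantile functions [15]. Here the null is exact, and the loss occurs for some designs only. To our knowledge, the three theorems below are new.

Section 2 treats exact tests, Section 3 gives the detection rates, and Section 4 closes with some remarks.

## 2 Exact tests

We use the following assumptions throughout.

- **Assumption A.** The graph $E$ is connected. Each cell contains $N$ i.i.d. observations, and the cells are independent.
- **Assumption B.** Each $F_{k,t}$ has a density $f_{k,t}$ on $[0,1]$ that is bounded above and away from zero.

Let $\mathcal B$ be the set of families $F=(F_{k,t})$ satisfying Assumption B, with bounds allowed to depend on $F$. Let $\mathcal C\subset\mathcal B$ consist of the families with continuous densities.

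Juxtaposition of maps denotes composition. The *P–P maps* of sample $k$ are $\gamma_k^{s,t}=F_{k,t}F_{k,s}^{-1}$, for $s,t\in S_k$. A *rectangle* is a set of four cells $\{k,l\}\times\{s,t\}\subset E$. Thus $H_{\rm pair}$ says that $\gamma_k^{s,t}=\gamma_l^{s,t}$ for every rectangle.

Tests may be randomized, and $\alpha\in(0,1)$ is fixed. A test is *similar* if its rejection probability equals $\alpha$ throughout the null. It is *unbiased* if that probability is at most $\alpha$ on the null and at least $\alpha$ elsewhere. A sequence of tests is *consistent* if its power tends to one at every alternative as $N\to\infty$.

Choose a spanning tree of $E$. Let $\Gamma$ be the group with generators $x_{k,t}$, $(k,t)\in E$, and relations
$$x_{k,t}=1\ \text{ on the tree},\qquad x_{k,t}x_{k,s}^{-1}=x_{l,t}x_{l,s}^{-1}\ \text{ for every rectangle}.$$
This is the fundamental group of the graph with its rectangles filled in. A group is *left-orderable* if it has a total order invariant under left multiplication.

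**Theorem 2.1.** *Let Assumption A hold, with any $N\ge1$, and let the model be $\mathcal B$ or $\mathcal C$. Every similar test of $H_0$ has power exactly $\alpha$ at every family in the model satisfying $H_{\rm pair}$.*

**Theorem 2.2.** *Under Assumption A, in the model $\mathcal B$, the following are equivalent:*

1. *There is a consistent sequence of similar tests of $H_0$.*
2. *There is a consistent sequence of unbiased tests of $H_0$.*
3. *$H_{\rm pair}$ implies $H_0$.*
4. *$\Gamma$ has no nontrivial left-orderable quotient.*

*The same holds in the model $\mathcal C$, with 4 replaced by $\operatorname{Hom}(\Gamma,\mathbb R)=0$.*

**Remark 2.1.** The group $\Gamma$ is the edge-path group of the simplicial complex whose faces are the subsets of the $S_k$. Indeed, the rectangle relations say that a step $s\to k\to t$ depends only on the edge $st$. Hence every finitely presented group occurs. Some examples follow.

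- If each sample is observed over consecutive periods, $\Gamma$ is trivial and the tests exist.
- The triangle design has $\Gamma=\mathbb Z$, and every unbiased test has constant power.
- The ten triples of the six-vertex projective plane form a balanced incomplete block design with $\Gamma=\mathbb Z/2$. The tests exist.
- The group $\langle a,b,c\mid a^2=b^3=c^7=abc\rangle$ is nontrivial, perfect and left-orderable (see [13]). For a design with this group, the tests exist in $\mathcal C$ but not in $\mathcal B$.

The proofs rest on one lemma. For a bounded measurable $g:[0,T]\to\mathbb R^m$, its *signature* $\Sigma(g)$ is the formal series in noncommuting letters $1,\dots,m$ in which the word $t_1\cdots t_r$ has coefficient
$$\int_{x_1<\dots<x_r}g_{t_1}(x_1)\cdots g_{t_r}(x_r)\,dx .$$
Write $g*g'$ for the function obtained by placing $g'$ after $g$, and put $\bar g(x)=-g(T-x)$. Chen's identities [6] state that
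$$\Sigma(g*g')=\Sigma(g)\Sigma(g'),\qquad \Sigma(\bar g)=\Sigma(g)^{-1}.$$
Let $\pi_k$ set to zero the coordinates outside $S_k$. On signatures, it deletes the words that use those coordinates. Put $f_k=(f_{k,t})_{t\in S_k}$, completed by zeros.

**Lemma 2.1.** *If $F\in\mathcal B$ satisfies $H_{\rm pair}$, there is a bounded $g:[0,T]\to\mathbb R^m$ such that, for every $k$,*
$$\pi_kg=a_k*f_k*b_k,\qquad \Sigma(a_k)=\Sigma(b_k)=1,$$
*where $a_k$ and $b_k$ have domains of positive length. In particular, $\int g_t=1$ for all $t$.*

**Proof.** We adapt Moore's filling argument for simplicial groups [12]. The coefficients of $\Sigma(f_k)$ are probabilities that independent observations occur in a given order. Hence $H_{\rm pair}$ gives $\Sigma(\pi_jf_k)=\Sigma(\pi_kf_j)$.

Start with $g^{0}=0$ on $[0,1]$ and define
$$g^{j}=g^{j-1}*\overline{\pi_jg^{j-1}}*f_j,\qquad g=g^{d}*g^{0}.$$
Then $\pi_kg^{k}=a_k*f_k$ with $\Sigma(a_k)=1$. For $j>k$, suppose inductively that $\Sigma(\pi_kg^{j-1})=\Sigma(f_k)$. The part appended to $\pi_kg^{j-1}$ at step $j$ has signature $\Sigma(\pi_jf_k)^{-1}\Sigma(\pi_kf_j)=1$. This completes the induction. ∎

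**Proof of Theorem 2.1.** Let $\phi$ be similar, let $F$ satisfy $H_{\rm pair}$, and take $g$ from Lemma 2.1.

*Step 1: signed null distributions.* Let $h_k:[0,T]\to[0,1]$ be piecewise linear increasing homeomorphisms. Let $\mu^z_{k,t}$ be the image under $h_k$ of the measure with density $(1-z)/T+zg_t$. For small $|z|$ these measures form a null family in $\mathcal B$, so
$$\int\phi\ d\bigotimes_{(k,t)\in E}(\mu^z_{k,t})^{\otimes N}=\alpha. \tag{1}$$
This also holds in the model $\mathcal C$. To see it, approximate first the latent densities, and then the derivatives of the $h_k^{-1}$, in $L^1$ by positive continuous functions with the same integrals. The cell densities converge in $L^1$.

The left side of (1) is a polynomial in $z$. Therefore (1) holds at $z=1$, where the measures are signed.

*Step 2: choice of the transformations.* Fix $\eta\in(0,1/4)$ and disjoint closed intervals $I_1<I_2<\cdots$ of positive length in $(0,\eta)$. Call the domains of the $a_k$ and $b_k$ the *outer parts*, and list these $2d$ parts in a fixed order. Cut each into $M$ equal pieces. Label the pieces by positive integers that increase within each part and from one part to the next.

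Let $h_k$ map the domain of $f_k$ linearly onto $[\eta,1-\eta]$. Let it map a piece labelled $j$ linearly onto $I_j$ if the piece belongs to $a_k$, and onto $I_j+1-\eta$ if it belongs to $b_k$. This map has jumps. Filling them from arbitrarily short intervals changes the image measures arbitrarily little in total variation, so (1) still holds.

Now replace $g$ by its average on each piece. As $M\to\infty$, uniformly in the labels,
$$\int\phi\ d\bigotimes_{(k,t)\in E}\Big(F^\eta_{k,t}+\sum_jc_{t,j}U_j\Big)^{\otimes N}=\alpha+o(1). \tag{2}$$
Here $F^\eta_{k,t}$ is $F_{k,t}$ rescaled to $[\eta,1-\eta]$, and $j$ runs over the labels of sample $k$. The measure $U_j$ is uniform on the image of piece $j$, and $c_{t,j}=O(1/M)$ is the integral of $g_t$ over that piece.

*Step 3: cancellation.* Expand (2). The terms in which two observations share a label contribute $O(1/M)$. Group the other terms by their *pattern*, which records the observations lying in each outer part and their order there.

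For a pattern with $r\ge1$ outer observations, the integral of $\phi$ is a $[0,1]$-valued function of the set of $r$ labels. This function is defined on all $r$-subsets of $\mathbb N$ and does not depend on $M$. Ramsey's theorem says that a finite colouring of the $r$-subsets of an infinite set is constant on the $r$-subsets of some infinite subset. There are finitely many patterns, so on some infinite set of labels each of these functions varies by at most $\eta$. Choose all labels in that set.

As $M\to\infty$, the sum of the coefficients of such a pattern tends to a product of coefficients of the $\Sigma(a_k)$ and $\Sigma(b_k)$. At least one factor belongs to a nonempty word, so the limit is zero. The sum of their absolute values is bounded independently of $M$ and $\eta$.

The pattern with $r=0$ contributes $\mathbb E_{F^\eta}\phi$. Thus $|\mathbb E_{F^\eta}\phi-\alpha|\le C\eta$. Since $F^\eta\to F$ in total variation as $\eta\to0$, the theorem follows. ∎

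**Proof of Theorem 2.2.** If $E$ is a tree, every family is null, $\Gamma$ is trivial, and all four statements hold. Suppose that $E$ contains a cycle.

*Each of 1 and 2 implies 3.* Under $H_0$, a cell on a cycle is determined by the other cells. Perturbing it shows that every null family is a limit of alternatives in total variation. An unbiased test is therefore similar, and Theorem 2.1 applies.

*3 implies 1 and 2.* Use half of the data to choose a rectangle and a point $u$ maximizing $|\hat\gamma_k^{s,t}(u)-\hat\gamma_l^{s,t}(u)|$, where hats denote empirical P–P maps. From the other half, form $r=\lfloor\sqrt{N/2}\rfloor$ blocks with $r$ observations per cell. In each block record the sign of the selected difference, breaking ties with a fair coin. Apply the randomized equal-tailed sign test of level $\alpha$.

Given the first half, the signs are i.i.d., and under $H_0$ they are fair. The test is therefore similar and unbiased. By statement 3, every alternative has a nonzero population difference. Uniform convergence of the empirical P–P maps then gives consistency.

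*3 is equivalent to 4.* Let $\mathcal G$ be the group of increasing bi-Lipschitz homeomorphisms of $[0,1]$ in the model $\mathcal B$, and of increasing $C^1$ diffeomorphisms in the model $\mathcal C$. Put $h_1=\mathrm{id}$ and solve $F_{k,t}h_k=G_t$ along the spanning tree. Define $R_{k,t}=G_t^{-1}F_{k,t}h_k\in\mathcal G$.

Then $H_0$ holds exactly when every $R_{k,t}$ is the identity. Moreover $R_{k,t}R_{k,s}^{-1}=G_t^{-1}\gamma_k^{s,t}G_s$, so $H_{\rm pair}$ holds exactly when $R$ defines a homomorphism $\Gamma\to\mathcal G$. Every homomorphism arises in this way, by taking $F=R$. Statement 3 thus says that all such homomorphisms are trivial.

A countable group is left-orderable if and only if it embeds in the increasing homeomorphisms of an interval [8, §1.1.3]. Any action of $\Gamma$ on $[0,1]$ can be made bi-Lipschitz by an argument of [7]. Let $|x|$ denote word length, and normalize the finite measure
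$$\mu=\sum_{x\in\Gamma}(3|E|)^{-|x|}\,x_*\mathrm{Leb}.$$
It is nonatomic and has full support, and each generator changes it by a bounded factor. Conjugating by its distribution function gives a bi-Lipschitz action. This settles $\mathcal B$.

For $\mathcal C$, Thurston's stability theorem [13] states that a nontrivial finitely generated group of increasing $C^1$ diffeomorphisms of $[0,1]$ has a nonzero homomorphism to $\mathbb R$. Conversely, $\mathbb R$ acts faithfully by $u\mapsto e^su/(1-u+e^su)$. ∎

## 3 Power in replicated panels

We now observe $n$ independent replicates of the design, such as successive waves with new cohorts. Each replicate has its own unknown distributions and transformations. Tests are no longer required to be similar or unbiased.

For a function $\psi$ on $\mathbb R$, write
$$[\psi]_\beta=\sup_{h\ne0}|h|^{-\beta}\|\psi(\cdot+h)-\psi\|_{L^2}.$$
Fix $\Lambda>1$ and $0\le\beta<1/2$.

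- **Assumption C.** In every replicate, each P–P map $\gamma$, extended by the identity outside $[0,1]$, satisfies $\gamma'\le\Lambda$ and $[\gamma']_\beta\le2\Lambda$.

**Remark 3.1.** The inverse of a P–P map is a P–P map, so also $\gamma'\ge1/\Lambda$. For $\beta=0$, Assumption C says only that $f_{k,t}/f_{k,s}\le\Lambda$.

**Alternatives.** Fix a cell $e=(1,1)$ lying on a cycle of $E$. (A change in a cell on no cycle leaves $H_0$ true.) In replicate $i$, start from a null family $F^0$ and replace $F^0_e$ by a stochastically larger distribution, so that $F_e\le F^0_e$. Measure the change by its Mann–Whitney effect
$$\theta_i=\int F^0_e\,dF_e-\frac12=\int_0^1(\Psi(u)-u)\,du\ge0,\qquad \Psi=F^0_eF_e^{-1}.$$
We test $\theta_1=\dots=\theta_n=0$ against $n^{-1}\sum_i\theta_i\ge\delta$. The *risk* of a test is the sum of its maximal errors of the two kinds. Let $\delta^*$ be the infimum of the $\delta$ for which some test has risk at most $1/2$.

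Put $\lambda(x)=\min\{N,1+\log^+x\}$. All constants below depend only on $E$, $\Lambda$ and $\beta$.

**Theorem 3.1.** *Let Assumptions A–C hold, let $e$ lie on a cycle, and let $n,N\ge1$.*

*(a) If $e$ belongs to a rectangle, then $\delta^*\asymp(nN)^{-1/2}$.*

*(b) If $e$ belongs to no rectangle, then*
$$\frac{c}{\sqrt{nN}}+\frac{c}{\{N\lambda(n)\}^{1/2+\beta}}\ \le\ \delta^*\ \le\ \frac{C}{\sqrt{nN}}+\frac{C}{\{N\lambda(nN^{-2\beta})\}^{1/2+\beta}} .$$
*In this case, every test has risk at least one when $\delta\le cN^{-1-2\beta}$, whatever $n$ may be.*

**Remark 3.2.** For $\beta=0$ and $n\ge2$, part (b) gives
$$\delta^*\asymp(N\log n)^{-1/2}+N^{-1}.$$
For $\beta>0$, the two bounds have the same order when $n=O(N^{2\beta})$, and when $n\ge N^{b}$ for a fixed $b>2\beta$. In between, they differ by at most a logarithmic factor.

In case (b), the rate $(nN)^{-1/2}$ is therefore attainable if $n=O(N^{2\beta})$, and unattainable if $n\gg N^{2\beta}(1+\log n)^{1+2\beta}$. The condition $n=o(N)$ is unnecessary in case (a) and insufficient in case (b).

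We need four lemmas. The first two give the lower bound in (b), and the last two give the upper bound.

Choose an integer $q\ge1$ with $1-1/(2q)\ge2\beta$. Let $f$ be the probability density proportional to the $q$th power of
$$\frac{y-\sin y}{y^3}=\frac14\int_{-1}^1(1-|\xi|)^2e^{i\xi y}\,d\xi,$$
and let $\ell$ be its distribution function. The density $f$ is even and entire, and $f(y)\asymp(1+|y|)^{-2q}$ on $\mathbb R$. Its Fourier transform vanishes outside $[-q,q]$.

Also $|f(y+z)|\le Cf(y)$ for real $y$ and complex $|z|\le2$. It follows that
$$|f'|+|f''|\le Cf,\qquad |f(y+iv)|\le f(y)e^{Cv^2}\quad(-1\le v\le1). \tag{3}$$
The first bound is Cauchy's estimate. For the second, note that $z\mapsto f(y+z)f(y-z)/f(y)^2$ is even, holomorphic, bounded on $|z|\le2$, and equal to one at zero.

**Lemma 3.1.** *Suppose that $e$ belongs to no rectangle. Let $0<\varepsilon\le1$, $\tau_0=-\pi\varepsilon/4$ and $\tau_1=\pi\varepsilon/4$. There are families $F^\tau$, $\tau\in\mathbb R$, satisfying Assumptions B and C, such that:*

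- *$F^\tau$ is null for $\tau\in\tau_0+2\pi\varepsilon\mathbb Z$;*
- *$F^\tau$ is an alternative with $\theta\ge c\varepsilon^{1+2\beta}$ for $\tau\in\tau_1+2\pi\varepsilon\mathbb Z$;*
- *the likelihood of one replicate has the form $p_\tau(x)=w(x)\prod_jf(y_j(x)-\tau)$, with at most $|E|N$ factors.*

**Proof.** Consider first the triangle design. We define the distributions on $\mathbb R$ and transfer them to $[0,1]$ by $\ell$. Let $\eta=c'\varepsilon^\beta\le1/2$, with $c'$ small, and put
$$\sigma_\tau(y)=y+\eta\varepsilon\sin\frac{y+\tau}{\varepsilon},\qquad \rho_\tau=\sigma_{-\tau}\sigma_\tau .$$
Define
$$\begin{aligned}
F_{1,1}(x)&=\ell(x-\tau),& F_{1,2}(x)&=\ell(\sigma_0(x)-\tau),\\
F_{2,2}(x)&=\ell(x+\tau),& F_{2,3}(x)&=\ell(\sigma_0(x)+\tau),\\
F_{3,3}(x)&=\ell(\rho_{\tau_0}(x)),& F_{3,1}(x)&=\ell(x).
\end{aligned}$$
Since $f$ is even, the likelihood has the stated form.

The P–P maps around the cycle compose to $\Psi=\ell\rho_{\tau_0}^{-1}\rho_\tau\ell^{-1}$, and replacing $F_{1,1}$ by $\Psi F_{1,1}$ gives a null family. The map $\Psi$ is $2\pi\varepsilon$-periodic in $\tau$ and is the identity at $\tau_0$. Taylor's formula gives
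$$\varepsilon^{-1}\rho_{\varepsilon\varphi}(\varepsilon y)=y+2\eta\sin y\cos\varphi+\frac{\eta^2}{2}(\sin2y+\sin2\varphi)+R,\qquad |R|\le\frac{\eta^3}{2}.$$
Hence $\rho_{\tau_1}\ge\rho_{\tau_0}+\varepsilon\eta^2/2$. As $0<\rho_{\tau_0}'\le9/4$, we obtain $\rho_{\tau_0}^{-1}\rho_{\tau_1}(y)\ge y+\varepsilon\eta^2/5$. At $\tau_1$ the change is thus a stochastic increase, with $\theta\ge c\varepsilon\eta^2$.

We next check Assumption C. Each P–P map has the form $\gamma=\ell\rho\ell^{-1}$, where
$$|\rho-\mathrm{id}|\le C\eta\varepsilon,\qquad|\rho'-1|\le C\eta,\qquad|\rho''|\le C\eta/\varepsilon .$$
We have $\gamma'(\ell(y))=\rho'(y)f(\rho(y))/f(y)$. With $\nu=2q/(2q-1)$, (3) and the tail behaviour of $f$ give
$$|\gamma'-1|\le C\eta,\qquad |\gamma''(u)|\le C\eta\varepsilon^{-1}\{u(1-u)\}^{-\nu}.$$
For $0<h<\varepsilon$, put $u_0=(h/\varepsilon)^{1/\nu}\ge h$. Use the first bound within $2u_0$ of the endpoints and the second elsewhere. This gives
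$$\|\gamma'(\cdot+h)-\gamma'\|_{L^2}^2\le C\eta^2\{u_0+(h/\varepsilon)^2u_0^{1-2\nu}\}\le C\eta^2(h/\varepsilon)^{2\beta}.$$
For $h\ge\varepsilon$, the final estimate follows from $|\gamma'-1|\le C\eta$ alone. Assumption C therefore holds for small $c'$.

For a general design, assign types as follows.

- Period 1 has type 1, the other periods in $S_1$ have type 2, and the remaining periods have type 3.
- Sample 1 has type 1, the other samples observed at period 1 have type 3, and the remaining samples have type 2.

Because $e$ is in no rectangle, no sample of type 3 is observed at a period of type 2. Every cell thus has the type of a cell of the triangle, and only $e$ has type $(1,1)$. Give each cell the distribution of its type. ∎

**Lemma 3.2.** *Let $1\le\lambda\le N$ and $\varepsilon=c_0(N\lambda)^{-1/2}$, with $c_0$ small. There are priors on the two lattices of Lemma 3.1 whose mixture densities satisfy $\|\bar p_0-\bar p_1\|_1\le e^{-\lambda}$. If $\lambda=N$, then $\bar p_0=\bar p_1$.*

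**Proof.** Give mass $2\pi\varepsilon f(\tau)$ to each lattice point $\tau$. By Poisson summation, each lattice has total mass one when $\varepsilon<1/q$.

Fix the data $x$ and put $Q(\tau)=f(\tau)p_\tau(x)$ and $D=|E|N+1$. The Fourier transform $\hat Q(\xi)=\int Q(\tau)e^{-i\xi\tau}d\tau$ vanishes outside $[-qD,qD]$. Poisson summation gives
$$\bar p_j(x)=\sum_{l\in\mathbb Z}\hat Q(l/\varepsilon)\,e^{il\tau_j/\varepsilon},\qquad j=0,1.$$
If $\lambda=N$ and $c_0$ is small, only $l=0$ remains, and the two mixtures coincide.

In general, shifting the contour of integration and using (3) yields
$$|\hat Q(\xi)|\le\hat Q(0)\exp(CDv^2-v|\xi|),\qquad 0<v\le1.$$
Take $v=\sqrt{\lambda/N}$. Since $\hat Q(0)$ integrates to one over $x$,
$$\|\bar p_0-\bar p_1\|_1\le4e^{C\lambda}\sum_{l\ge1}e^{-l\lambda/c_0}\le e^{-\lambda}.\qquad∎$$

For the upper bound, follow a cycle through $e$, with distinct samples $k_1=1,\dots,k_r$ and periods $t_0=1,t_1,\dots,t_r=1$. Put $\gamma_j=\gamma_{k_j}^{t_{j-1},t_j}$. Then $\Psi=\gamma_r\cdots\gamma_1$.

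**Lemma 3.3.** *For $z\in\mathbb R^{2r}$, define $u_j=\gamma_j(u_{j-1}+z_{2j-1})+z_{2j}$ and $\Theta(z)=\int_0^1(u_r-u_0)\,du_0$. If $Z$ is a centred random vector, then*
$$|\mathbb E\Theta(Z)-\theta|\le C\,\mathbb E|Z|^{1+2\beta}.$$

**Proof.** Bounds on $\|\psi\|_\infty+[\psi]_\beta$ are preserved, up to constants, by products, by reciprocals of functions bounded away from zero, and by bi-Lipschitz changes of variable. The last fact follows from
$$[\psi]_\beta^2\asymp\sup_{h>0}h^{-1-2\beta}\iint_{|x-y|\le h}|\psi(x)-\psi(y)|^2\,dx\,dy,$$
which is obtained by averaging over a point between $x$ and $x+h$.

Let $\psi_1,\psi_2$ satisfy such bounds, with $\psi_2$ compactly supported, and put $B(h)=\int\{\psi_1(y+h)-\psi_1(y)\}\psi_2(y)\,dy$. Then
$$|B(2h)-2B(h)|=\Big|\int\{\psi_1(y+h)-\psi_1(y)\}\{\psi_2(y-h)-\psi_2(y)\}\,dy\Big|\le C|h|^{2\beta}.$$
Since $B$ is bounded and $2\beta<1$, telescoping the sequence $2^{-j}B(2^jh)$ gives
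$$|B(h)|\le C|h|^{2\beta}. \tag{4}$$

Write the recursion as $y_i=\chi_i(y_{i-1}+z_i)$, where $y_0=u_0$ and $\chi_i$ is alternately a P–P map and the identity. Then
$$\partial_j\Theta(z)=\int_0^1\prod_{i\ge j}\chi_i'(y_{i-1}+z_i)\,dy_0 .$$
Fix $l$ and change the variable to $y=y_{l-1}$. The integral becomes $\int\psi_1(y+z_l)\psi_2(y)\,dy$. Here $\psi_1$ collects the factors with $i\ge l$, while $\psi_2$ collects the other factors, the Jacobian and the indicator of $\{0\le y_0\le1\}$.

Neither function depends on $z_l$, and both satisfy the preceding bounds uniformly in $z$. By (4), $|\nabla\Theta(z)-\nabla\Theta(0)|\le C|z|^{2\beta}$. Since $\Theta(0)=\theta$ and $Z$ is centred, Taylor's formula finishes the proof. ∎

**Lemma 3.4.** *Let $N\ge4$ and $1\le\lambda\le N$. There is an estimator based on one replicate such that*
$$|\mathbb E\hat\theta-\theta|\le C(N\lambda)^{-1/2-\beta},\qquad \operatorname{Var}\hat\theta\le CN^{-1}e^{\lambda/50}.$$

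**Proof.** Put $M=\lfloor N/4\rfloor\ge N/7$ and $L=c_1\sqrt{N\lambda}\le M$, with $c_1$ small. Let $\kappa$ be the probability density proportional to $\{\sin(Ly)/(Ly)\}^6$, and put $\omega_p(y)=L(1+L|y|)^{-p}$. For real $y$ and complex $z$,
$$|\kappa(y+z)|\le C\omega_6(y)e^{12L|z|}.$$
In this proof, $\|\cdot\|_2$ is the norm of a random variable.

*Step 1: unbiased estimation of the kernel.* For $J\sim\text{Poisson}(Mp)$, $0\le p\le1$, define
$$\tilde\kappa(J,v)=\frac1{2\pi}\int\hat\kappa(\xi)e^{-i\xi v}(1+i\xi/M)^J\,d\xi .$$
Let $\zeta$ be complex Gaussian with $\mathbb E\zeta=\mathbb E\zeta^2=0$ and $\mathbb E|\zeta|^2=1$. The Poisson generating function gives
$$\mathbb E\tilde\kappa(J,v)=\kappa(p-v),\qquad \mathbb E\tilde\kappa(J,v)^2=\mathbb E\big|\kappa(p-v+\zeta\sqrt{p/M})\big|^2 .$$
Indeed, both sides of the second identity are the double Fourier integral with kernel $\exp\{i(\xi-\xi')(p-v)+p\xi\xi'/M\}$. Therefore
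$$\|\tilde\kappa(J,v)\|_2\le A\,\omega_6(p-v),\qquad A=Ce^{CL^2/M}. \tag{5}$$
Choose $c_1$ so that $A^{2r}\le Ce^{\lambda/100}$.

*Step 2: one P–P map.* In each cell of the cycle use three independent subsamples, of sizes $M$, $M$ and Poisson$(M)$. For now, suppose that enough observations are available. Let $J_{k,t}(x)$ count the points of the third subsample that are at most $x$.

With $X_1,\dots,X_M$ the second subsample of cell $(k_j,t_{j-1})$, set
$$\hat K_j(u,v)=\frac1M\sum_{i=1}^M\tilde\kappa(J_{k_j,t_{j-1}}(X_i),u)\,\tilde\kappa(J_{k_j,t_j}(X_i),v)+\int_{\mathbb R\setminus[0,1]}\kappa(w-u)\kappa(w-v)\,dw .$$
Its mean is $\int_{\mathbb R}\kappa(w-u)\kappa(\gamma_j(w)-v)\,dw$. This is the density of $\gamma_j(u+Z)+Z'$, where $Z,Z'$ are independent with density $\kappa$.

Since $\gamma_j$ is Lipschitz,
$$\omega_6(w-u)\,\omega_6(\gamma_j(w)-v)\le C\omega_2(w-u)\,\omega_4(v-\gamma_j(u)).$$
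For independent uniform $W_i$, the average $M^{-1}\sum_i\omega_2(W_i-u)$ has second moment at most $4+L/M\le5$. Conditioning on the $X_i$ and applying (5), we obtain
$$\|\hat K_j(u,v)\|_2\le CA^2\omega_4(v-\gamma_j(u)). \tag{6}$$

*Step 3: the cycle.* Let $\tilde\Psi$ be the composition of the empirical P–P maps of the first subsamples. The Dvoretzky–Kiefer–Wolfowitz inequality and the Lipschitz bounds give $\big\|\sup_{[0,1]}|\tilde\Psi-\Psi|\big\|_2\le CN^{-1/2}$. Define $\hat\theta=\int_0^1(\tilde\Psi(u)-u)\,du+V$, where
$$V=\int_0^1\!\!\int_{\mathbb R^r}(u_r-\tilde\Psi(u_0))\prod_{j=1}^r\hat K_j(u_{j-1},u_j)\,du_1\cdots du_r\,du_0 .$$
The $\hat K_j$ and $\tilde\Psi$ are independent, and $|u_r-\Psi(u_0)|\le C\sum_j|u_j-\gamma_j(u_{j-1})|$. Minkowski's inequality and (6) give
$$\|V\|_2\le CA^{2r}(L^{-1}+N^{-1/2})\le CN^{-1/2}e^{\lambda/100}.$$
This proves the variance bound. Moreover $\mathbb E\hat\theta=\mathbb E\Theta(Z)$, where $Z$ has independent coordinates with density $\kappa$. By Lemma 3.3, the bias is at most $CL^{-1-2\beta}$.

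Finally, replace $V$ by zero whenever one of the Poisson sizes exceeds $2M$. The estimator then uses at most $N$ observations per cell. This event has probability at most $2re^{-M/3}$, so the additional bias is at most $Ce^{N/100-N/42}\le CN^{-2}$. The bound on $\|V\|_2$ is unaffected. ∎

**Proof of Theorem 3.1.** Take all cells uniform, and under the alternative give $e$ the density $1+12\delta(x-1/2)$. Then $\theta_i=\delta$, and Assumption C holds for small $\delta$. The chi-square divergence per observation of $e$ is $12\delta^2$. Hence $\delta^*\ge c(nN)^{-1/2}$ in both cases.

(a) Let $\{1,l\}\times\{1,t\}$ be a rectangle. For $k\in\{1,l\}$, let $W_k$ be the Mann–Whitney estimator of
$$P(X_{k,t}<X_{k,1})=\int_0^1\gamma_k^{1,t}(u)\,du .$$
We have $\gamma_1^{1,t}=\gamma_l^{1,t}\Psi$ and $\Psi\ge\mathrm{id}$. So $W_1-W_l$ has mean zero under the null and mean at least $\theta/\Lambda$ under the alternative. Its variance is $O(1/N)$. Averaging over the replicates and applying Chebyshev's inequality proves (a).

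(b) Apply Lemma 3.2 with $\lambda=\lambda(n)$, drawing $\tau$ independently in each replicate. The two joint laws either coincide or are at $L^1$ distance at most $ne^{-\lambda}<1/2$. By Lemma 3.1, every test has risk at least $3/4$ at $\delta=c\{N\lambda(n)\}^{-1/2-\beta}$. Taking $\lambda=N$ instead makes the laws identical for every $n$, which proves the last assertion.

For the upper bound we may assume $N\ge4$, since always $\delta^*\le1/2$. Put $x=nN^{-2\beta}$, and average the estimators of Lemma 3.4 with $\lambda=\lambda(x)$. If $x\le1$, the standard deviation of the average is at most $C(nN)^{-1/2}$. If $x>1$, then $x\ge e^{\lambda-1}$, and the standard deviation is at most
$$CN^{-1/2-\beta}x^{-1/2}e^{\lambda/100}\le C(N\lambda)^{-1/2-\beta}.$$
Reject when the average exceeds $\delta/2$. The bias bound and Chebyshev's inequality complete the proof. ∎

## 4 Concluding remarks

The two-sample hypothesis of [5] accounts for everything that a test of exactly constant level can detect in the $d$-sample problem. In replicated panels with bounded density ratios, a single rectangle through the changed cell allows consistent detection even with $N=1$. Without such a rectangle, some changes of order $1/N$ remain undetectable however many replicates are collected. These negative results concern incomplete designs with at least three samples, and make no claim about the original two-sample statistic.

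Theorems 2.2 and 3.1 also hold when the $N\ge|E|$ subjects of a replicate are i.i.d. vectors with arbitrary serial dependence or pairing. The lower bounds persist because independence is a special case. The tests apply after disjoint sets of subjects are assigned to the cells.

Two questions are left open. One is the logarithmic gap just above $n=N^{2\beta}$ when $\beta>0$. The other is the detection rate for $\beta\ge1/2$.
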